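# Convergence rates of total variation deblurring: a dichotomy for algebraic shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the $\mathcal O(\delta)$ estimates of Burger and Osher apply to total variation regularization of Gaussian blur on $\mathbb R^N$, $N\geqslant2$, if the solution is the indicator function of a smooth algebraic shape. By this we mean a set $\{P>0\}$, where the polynomial $P$ has a negative definite leading form and no critical real zero. The source condition holds if and only if the mean curvature of the edge is the restriction of a polynomial. Otherwise the worst-case error lies between $\exp(-C\sqrt{\log(1/\delta)})$ and $\exp(-c\sqrt{\log(1/\delta)})$, even for the best parameter choice. Thus two disjoint discs of equal radii satisfy the source condition, whereas two discs of different radii, a non-circular ellipse and a generic algebraic shape admit no Hölder rate. For two unequal discs we compute the exact constant in the exponent. The failure of Hölder rates extends to all operators with an entire kernel on a bounded Lipschitz domain.

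## 1. Introduction

Quantitative results on convex variational regularization usually start from the source condition of Burger and Osher [2],
$$\exists\,\tilde w\in\mathcal H:\quad K^*\tilde w\in\partial J(\tilde u).\tag{1.1}$$
It yields errors of order $\delta$, the noise level, in a Bregman distance and in the value of the functional $J$. For total variation regularization it also gives convergence of level sets (cf [3, 9]) and, in a non-degenerate form, stability of the number of shapes in the image (cf [4]). In the case of denoising, it is conjectured in [2] that edges of bounded curvature suffice for (1.1), the model example being a ball.

Much less is known about the meaning of (1.1) for deblurring. On a smooth edge, $K^*\tilde w$ has to equal the mean curvature (cf [9]), so analytic kernels force analytic edges. The closest work known to us is that of Garnett, Le and Vese [6], who prove analyticity results for level sets of minimizers and describe the radial minimizers. Holler and Wirth [8] construct band-limited source elements for the anisotropic total variation and axis-parallel edges. Source elements can be sought numerically, but this does not disprove their existence (cf [1]). To our knowledge, it has remained open whether analytic edges suffice for (1.1) under Gaussian blur, or at least for some Hölder rate. We show that they suffice for neither, and we find the exact condition for algebraic shapes.

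Let $N\geqslant2$, $N'=N/(N-1)$, $\mathcal U=L^{N'}(\mathbb R^N)$, $\mathcal H=L^2(\mathbb R^N)$ and $J(u)=|Du|(\mathbb R^N)$. We consider
$$\widehat{Ku}(\xi)=e^{-\phi(|\xi|)}\hat u(\xi),$$
where

(K) $\phi$ is convex and strictly increasing, $\phi(0)=0$, and $\phi(t)/t\to\infty$ as $t\to\infty$.

By the Hausdorff–Young inequality, $K:\mathcal U\to\mathcal H$ is bounded. The *effective bandwidth* at noise level $\delta$ is
$$\Lambda(\delta)=\phi^{-1}(\log(1/\delta))=o(\log(1/\delta)).$$
For a Gaussian of standard deviation $\sigma$ we have $\Lambda(\delta)=\sigma^{-1}\sqrt{2\log(1/\delta)}$. The exact data are $f=K\tilde u$. For given $g\in\mathcal H$, the three models of [2] are
$$\tfrac\lambda2\|Ku-g\|_{\mathcal H}^2+J(u)\to\min,\tag{1.2}$$
$$J(u)\to\min\quad\text{subject to }\|Ku-g\|_{\mathcal H}\leqslant\varepsilon,\tag{1.3}$$
$$\lambda\|Ku-g\|_{\mathcal H}+J(u)\to\min.\tag{1.4}$$

Section 2 introduces the shapes and error measures. Section 3 proves the dichotomy: either the curvature is polynomial and (1.1) holds, or the error lies between $e^{-C\Lambda(\delta)}$ and $e^{-c\Lambda(\delta)}$. Section 4 decides which case occurs for ellipsoids and generic shapes, and gives the exact exponent for two discs. Section 5 treats bounded domains. The lower bounds come from continuing the edge into $\mathbb C^N$, a classical device in questions of analytic continuation (cf [13]).

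## 2. Basic notions and conditions

Constants $c,C>0$ may depend on the shape and the operator, but not on $\delta$, $\lambda$ or $u$. We write $\langle p,u\rangle=\int pu\,\mathrm dx$.

### 2.1. Algebraic shapes

**Definition 1.** *An algebraic shape is a nonempty set $E=\{P>0\}\subset\mathbb R^N$, where $P$ is a real polynomial of degree $m$, its leading form $P_m$ is negative on $\mathbb R^N\setminus\{0\}$, and $\nabla P\ne0$ on $\Gamma=\{P=0\}$. Let $\nu$ be the outer normal and $\kappa=\operatorname{div}\nu$ the mean curvature. The shape has polynomial curvature if $\kappa=Q|_\Gamma$ for some polynomial $Q$.*

The edge $\Gamma$ is compact and analytic, and may be disconnected. Finite unions of solid ellipsoids with disjoint closures are algebraic shapes. On $\Gamma$ we have
$$\kappa=AW^{-3/2},\qquad W=\nabla P\cdot\nabla P,\qquad A=\nabla P\cdot D^2P\,\nabla P-W\Delta P,\tag{2.1}$$
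with $\deg W=2m-2$ and $\deg A\leqslant3m-4$.

Let $F$ be an irreducible real factor of $P$ with nonempty real zero set $\Gamma_F$. Since $\nabla P\neq0$ on $\Gamma$, the factor is simple and $\Gamma_F$ is a union of components of $\Gamma$. It is also irreducible over $\mathbb C$, because a product $G\bar G$ has zero gradient at its real zeros. Therefore
$$V_F=\{z\in\mathbb C^N\mid F(z)=0,\ W(z)\ne0\}$$
is a connected complex manifold. Here we use that an irreducible complex variety minus a proper subvariety is connected (cf [12]). Near a point of $\Gamma_F$, the implicit function theorem gives holomorphic coordinates on $V_F$ in which $\Gamma_F$ becomes $\mathbb R^{N-1}$. In particular, a polynomial that vanishes on $\Gamma_F$ vanishes on $V_F$ and is divisible by $F$.

### 2.2. Error measures and Bregman distances

Until section 5, $\tilde u=1_E$ for an algebraic shape $E$. Fix a ball $B$ containing the $1$-neighbourhood of $E$, and put
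$$\|v\|_1=\|v\|_{L^1(B)},\qquad \|q\|_\Gamma=\sup_\Gamma|q|,\qquad r(u)=\|Ku-f\|_{\mathcal H}.$$
Let $\mathcal M(g)$ be the set of all minimizers of (1.2)–(1.4), for all positive parameters. We study
$$e_J(\delta)=\sup_{\|g-f\|_{\mathcal H}\leqslant\delta}\ \inf_{u\in\mathcal M(g)}|J(u)-J(\tilde u)|,\qquad e_1(\delta)=\sup_{\|g-f\|_{\mathcal H}\leqslant\delta}\ \inf_{u\in\mathcal M(g)}\|u-\tilde u\|_1.$$
Lower bounds for these quantities apply to every parameter choice, including choices that use $\tilde u$. Every $u\in\mathcal M(g)$ satisfies
$$J(u)\leqslant J(v)\quad\text{whenever }\|Kv-g\|_{\mathcal H}\leqslant\|Ku-g\|_{\mathcal H}.\tag{2.2}$$

Next we fix a smooth version of the subgradient used for the ball in [2]. Let $\rho=\min\{1,\operatorname{dist}(\cdot,\Gamma)\}$, and choose $0<t_0<1/4$ such that normal coordinates $x+t\nu(x)$ are valid for $|t|<3t_0$. Take $\vartheta\in C_0^\infty(-t_0,t_0)$ with $\vartheta(0)=1$ and $0\leqslant\vartheta(t)\leqslant1-t^2$. Define $X(x+t\nu(x))=\vartheta(t)\nu(x)$, extended by zero. Then $p_0=\operatorname{div}X$ belongs to $\partial J(\tilde u)$, and $p_0=\kappa$ on $\Gamma$. Since $|X|\leqslant1-\rho^2$, the associated Bregman distance satisfies
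$$d(u):=J(u)-J(\tilde u)-\langle p_0,u-\tilde u\rangle=J(u)+\int X\cdot Du\geqslant T(u):=\int\rho^2\,\mathrm d|Du|.\tag{2.3}$$
In particular,
$$J(\tilde u)-J(u)\leqslant C\|u-\tilde u\|_1.\tag{2.4}$$

Finally, let $v_\delta$ minimize $J$ subject to $r(v)\leqslant\delta$, and set
$$\omega(\delta)=J(\tilde u)-J(v_\delta).$$
Such defects of the penalty are standard measures of solution smoothness (cf [5, 7]). The function $\omega$ is nondecreasing, and comparison with multiples of $\tilde u$ gives $0<\omega\leqslant J(\tilde u)$. Taking $g=Kv_\delta$ in (2.2) and using (2.4), we obtain
$$e_J(\delta)\geqslant\omega(\delta),\qquad e_1(\delta)\geqslant c\,\omega(\delta).\tag{2.5}$$

### 2.3. Band-limited functions

Let $\mathcal S$ be the real Schwartz space, $\mathcal B_\mu\subset\mathcal S$ the functions with spectrum in $\{|\xi|\leqslant\mu\}$, and $\mathcal B=\bigcup_\mu\mathcal B_\mu$. The space $\mathcal B$ is dense in $\mathcal S$ and is preserved by multiplication with polynomials. Each $p\in\mathcal B_\mu$ equals $K^*w$ with $\hat w=e^{\phi}\hat p$. Hence
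$$|\langle p,u-\tilde u\rangle|\leqslant e^{\phi(\mu)}\|p\|_{L^2}\,r(u).\tag{2.6}$$
We denote by $\chi_\mu$ a smooth radial cut-off that equals $1$ for $|\xi|\leqslant\mu$ and $0$ for $|\xi|\geqslant\mu+1$, with derivatives bounded uniformly in $\mu\geqslant1$.

**Lemma 1.** *There exists $\Xi\in\mathcal B$ with $\Xi=1$ on $\Gamma$.*

**Proof.** Let $\chi\in C_0^\infty$ equal $1$ near $\Gamma$, and put $h=(1-\chi)/P$. Since $P_m$ is definite, $|\partial^\alpha h|\leqslant C_\alpha(1+|x|)^{-m-|\alpha|}$. Away from the origin, $\hat h$ is therefore smooth and rapidly decreasing with all its derivatives. So $h=h_1+h_2$, where $h_1$ has compact spectrum and $h_2\in\mathcal S$. Take $\Xi=1-Ph_1=\chi+Ph_2$. □

We also need the norms
$$\|v\|_\rho=\int_B\rho|v|\,\mathrm dx+\|v\|_{L^{N'}(\mathbb R^N\setminus B)},\qquad\|q\|_*=\|q\|_{L^\infty}+\|\nabla q\|_{L^\infty}+\|q\|_{L^N}.$$
From $|q|\leqslant\|q\|_\Gamma+\rho\|q\|_*$ we get
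$$|\langle q,v\rangle|\leqslant\|q\|_\Gamma\|v\|_1+\|q\|_*\|v\|_\rho.\tag{2.7}$$
The following lemma adapts the weighted interpolation argument of [8] to curved edges.

**Lemma 2.** *There is a constant $C_0$ such that, whenever $J(u)<\infty$,*
$$\|u-\tilde u\|_\rho\leqslant C_0\big(T(u)+r(u)\big),\qquad\|u-\tilde u\|_1\leqslant C_0\big(\sqrt{J(u)T(u)}+r(u)\big).$$

**Proof.** Let $G_0,\dots,G_n$ be the components of $\mathbb R^N\setminus\Gamma$, with $G_0$ unbounded. The sets $G_j'=G_j\cap\{\rho>t_0\}$ are connected and have smooth compact boundaries. The Sobolev–Poincaré inequality gives numbers $c_j$ with
$$\|u-c_j\|_{L^{N'}(G_j')}\leqslant C|Du|(G_j')\leqslant CT(u),$$
where $c_0=0$ because $u\in L^{N'}$. Put $\bar u=\sum c_j1_{G_j}$. On almost every normal segment issuing from $\Gamma$, the restriction $v$ of $u-\bar u$ satisfies
$$|v(t)|\leqslant\frac1{t_0}\int_{t_0}^{2t_0}|v|+|Dv|((t,2t_0))\qquad\text{for a.e. }t\in(0,t_0).$$
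Multiplying by $t^a$, $a=0,1$, and integrating gives $\int_B\rho^a|u-\bar u|\leqslant C\int\rho^{a+1}\mathrm d|Du|$. With the Cauchy–Schwarz inequality for $a=0$, this yields
$$\|u-\bar u\|_\rho\leqslant CT(u),\qquad\|u-\bar u\|_1\leqslant C\sqrt{J(u)T(u)}.$$

The functionals $h\mapsto\int_{G_i}Ph$, $1\leqslant i\leqslant n$, are linearly independent on $\mathcal S$, hence on $\mathcal B$. So there are $q_j\in\mathcal B$ vanishing on $\Gamma$ with $\int_{G_i}q_j=\delta_{ij}$. The function $\bar u-\tilde u$ vanishes on $G_0$, and its value on $G_j$ is
$$\langle q_j,u-\tilde u\rangle-\langle q_j,u-\bar u\rangle.$$
By (2.6) and (2.7), this is $\mathcal O(r(u)+T(u))$. Both estimates follow, since $T\leqslant J$. □

## 3. Convergence rates for algebraic shapes

The main results are the following two theorems. In both, (K) is assumed, $E$ is an algebraic shape, $\tilde u=1_E$, and $u^\lambda$ is the minimizer of (1.2) for exact data $g=f$.

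**Theorem 1** (polynomial curvature)**.** *If $E$ has polynomial curvature, then the source condition (1.1) holds, and*
$$e_J(\delta)=\mathcal O(\delta),\qquad e_1(\delta)=\mathcal O(\sqrt\delta),\qquad d(u^\lambda)=\mathcal O(\lambda^{-1}).$$

**Theorem 2** (non-polynomial curvature)**.** *If $E$ does not have polynomial curvature, then (1.1) fails. Moreover, for all small $\delta$,*
$$e^{-C\Lambda(\delta)}\leqslant e_J(\delta)\leqslant e^{-c\Lambda(\delta)},\qquad e^{-C\Lambda(\delta)}\leqslant e_1(\delta)\leqslant e^{-c\Lambda(\delta)},$$
*and for all large $\lambda$,*
$$d(u^\lambda)\geqslant T(u^\lambda)\geqslant e^{-C\Lambda(1/\lambda)}=\lambda^{-o(1)}.$$

No intermediate behaviour occurs: any Hölder rate for $e_1$ or $e_J$, even along a sequence of noise levels, already implies (1.1). The bound on $T$ also applies to the Bregman distance of any subgradient given by a compactly supported Lipschitz field with $|X|\leqslant1-c\rho^2$. This includes the tent-shaped profile used in [2].

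### 3.1. Upper bounds

We first show that it is enough to approximate $\kappa$ accurately on the edge.

**Lemma 3.** *Let $b_\mu\in\mathcal B_\mu$ converge in $\mathcal S$, as $\mu\to\infty$, to a function $b$ with $b=\kappa$ on $\Gamma$. Put $\eta_\mu=\|b_\mu-\kappa\|_\Gamma$. Then for all large $\mu$ and all $u$ with $J(u)\leqslant J(\tilde u)$,*
$$J(\tilde u)-J(u)+\tfrac12d(u)\leqslant\eta_\mu\|u-\tilde u\|_1+Ce^{\phi(\mu)}r(u),\tag{3.1}$$
$$J(\tilde u)-J(u)+d(u)+\|u-\tilde u\|_1^2\leqslant C\big(\eta_\mu^2+e^{\phi(\mu)}r(u)\big),\tag{3.2}$$
*with $C$ independent of $\mu$.*

**Proof.** Since $p_0-b$ vanishes on $\Gamma$, it equals $Ph$ for some $h\in\mathcal S$. Fix $h'\in\mathcal B$ with $\|P(h-h')\|_*\leqslant1/(4C_0)$. For large $\mu$, the function $p=b_\mu+Ph'$ lies in $\mathcal B_\mu$, is bounded in $L^2$ uniformly in $\mu$, and satisfies
$$\|p-p_0\|_*\leqslant\frac1{2C_0},\qquad\|p-p_0\|_\Gamma=\eta_\mu.$$
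By the definition of $d$,
$$J(\tilde u)-J(u)+d(u)=\langle p,\tilde u-u\rangle+\langle p-p_0,u-\tilde u\rangle.$$
The first term is estimated by (2.6). By (2.7), lemma 2 and (2.3), the second is at most $\eta_\mu\|u-\tilde u\|_1+\frac12(d(u)+r(u))$. This proves (3.1).

The Sobolev inequality gives $r(u)\leqslant C$, so lemma 2 implies $\|u-\tilde u\|_1^2\leqslant C(d(u)+r(u))$. Now (3.2) follows from (3.1) and Young's inequality. □

If $\|g-f\|_{\mathcal H}\leqslant\delta$, a minimizer of (1.3) with $\varepsilon=\delta$ has $J(u)\leqslant J(\tilde u)$ and $r(u)\leqslant2\delta$. Consequently,
$$e_J(\delta)+e_1(\delta)^2\leqslant C\big(\eta_\mu^2+e^{\phi(\mu)}\delta\big).\tag{3.3}$$
For $\mu=\theta\Lambda(\delta)$ with $0<\theta<1$, assumption (K) gives
$$e^{\phi(\mu)}\delta\leqslant\delta^{1-\theta}=o(e^{-M\Lambda(\delta)})\quad\text{for every }M.\tag{3.4}$$

**Proof of theorem 1.** Let $\kappa=Q|_\Gamma$. Apply lemma 3 with $b_\mu=b=\Xi Q$ and one fixed large $\mu$. Then $\eta_\mu=0$, and (3.3) gives the first two rates. By (3.1), $\tilde u$ minimizes $J+Cr$ over $\mathcal U$. Since $r$ is convex and continuous, the sum and chain rules for subdifferentials give (1.1). Finally,
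$$\tfrac\lambda2r(u^\lambda)^2\leqslant J(\tilde u)-J(u^\lambda)\leqslant Cr(u^\lambda),$$
so $r(u^\lambda)=\mathcal O(\lambda^{-1})$, and (3.2) gives the third rate. □

### 3.2. Approximate source elements

In the opposite direction, a small defect $\omega$ produces an entire function of moderate growth that is close to $\kappa$ on $\Gamma$.

**Lemma 4.** *For each $\delta>0$ there is $w\in\mathcal H$ such that $p=K^*w$ satisfies*
$$\langle p,v\rangle\leqslant J(v)\quad\forall\,v\in\mathcal U,\qquad J(\tilde u)-\langle p,\tilde u\rangle\leqslant\omega(\delta),\qquad\delta\|w\|_{\mathcal H}\leqslant J(\tilde u).\tag{3.5}$$
*The function $p$ is entire. For every $Y>0$ and all sufficiently small $\delta$, with $\Lambda=\Lambda(\delta)$,*
$$|p(x+\mathrm iy)|\leqslant C_Y\Lambda^Ne^{\Lambda|y|}\qquad(x\in\mathbb R^N,\ |y|\leqslant Y).\tag{3.6}$$

**Proof.** The problem defining $v_\delta$ satisfies Slater's condition at $\tilde u$. Hence there is a multiplier $w$ with $p=K^*w\in\partial J(v_\delta)$ and $\langle w,f-Kv_\delta\rangle_{\mathcal H}=\delta\|w\|_{\mathcal H}$. By homogeneity, $\langle p,\cdot\rangle\leqslant J$, with equality at $v_\delta$. Thus
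$$\omega(\delta)=\big(J(\tilde u)-\langle p,\tilde u\rangle\big)+\delta\|w\|_{\mathcal H}.$$
Both terms are nonnegative, which gives (3.5).

By (K), the formula $p(z)=(2\pi)^{-N}\int e^{\mathrm iz\cdot\xi-\phi(|\xi|)}\hat w(\xi)\,\mathrm d\xi$ defines an entire function. Split the integral with $\chi_\Lambda$, and let $y=\operatorname{Im}z$. The low-frequency part equals $\langle p,v\rangle$, where
$$v(x')=(2\pi)^{-N}\int\chi_\Lambda(\xi)e^{\mathrm i(z-x')\cdot\xi}\,\mathrm d\xi.$$
Applying (3.5) to $\pm\operatorname{Re}v$ and $\pm\operatorname{Im}v$, we bound it by
$$2\|\nabla v\|_{L^1}\leqslant C\|\xi\chi_\Lambda e^{-y\cdot\xi}\|_{H^N}\leqslant C_Y\Lambda^{1+N/2}e^{\Lambda|y|}.$$
For the high frequencies we use $\|w\|_{\mathcal H}\leqslant Ce^{\phi(\Lambda)}$. If $\delta$ is small, then $\phi(t)-\phi(\Lambda)\geqslant(Y+1)(t-\Lambda)$ for $t\geqslant\Lambda$. The Cauchy–Schwarz inequality therefore bounds this part by
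$$Ce^{\Lambda|y|}\Big(\int_{|\xi|>\Lambda}e^{-2(|\xi|-\Lambda)}\mathrm d\xi\Big)^{1/2}\leqslant C\Lambda^{(N-1)/2}e^{\Lambda|y|}.\qquad\square$$

**Lemma 5.** *For each $\theta\in(0,1)$ there are $k$ and $C$ such that every smooth $p$ with the first two properties in (3.5) satisfies*
$$\|p-\kappa\|_\Gamma\leqslant C\big(1+\|p\|_{C^k(B)}\big)\,\omega(\delta)^{\theta/2}.$$

**Proof.** For $\|\psi\|_{C^1(\Gamma)}\leqslant1$ and $|t|\leqslant t_0$, let $E_t$ arise from $E$ by moving each $x\in\Gamma$ to $x+t\psi(x)\nu(x)$. Taylor expansion in normal coordinates gives
$$0\leqslant J(1_{E_t})-\langle p,1_{E_t}\rangle\leqslant\omega+t\int_\Gamma(\kappa-p)\psi+C\big(1+\|p\|_{C^1(B)}\big)t^2.$$
Take $t=\pm t_0\sqrt{\omega/J(\tilde u)}$. Since $H^N(\Gamma)$ embeds in $C^1(\Gamma)$, we obtain
$$\|p-\kappa\|_{H^{-N}(\Gamma)}\leqslant C\big(1+\|p\|_{C^1(B)}\big)\sqrt\omega.$$
Now interpolate:
$$\|p-\kappa\|_\Gamma\leqslant C\|p-\kappa\|_{H^N}\leqslant C\|p-\kappa\|_{H^{-N}}^{\theta'}\|p-\kappa\|_{H^k}^{1-\theta'},\qquad\theta'=\frac{k-N}{k+N}.$$
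As $\omega$ is bounded, it suffices to choose $k$ with $\theta'\geqslant\theta$. □

For the function $p$ of lemma 4, Cauchy's estimates on polydiscs of radius $1/\Lambda$ give $\|p\|_{C^k}\leqslant C_k\Lambda^{N+k}$. Hence, for small $\delta$,
$$\|p-\kappa\|_\Gamma\leqslant\Lambda^{C_\theta}\,\omega(\delta)^{\theta/2}.\tag{3.7}$$

### 3.3. Approximation of the curvature by entire functions

The next proposition is the source of the gap between theorems 1 and 2.

**Proposition 1.** *Let $\Gamma_0\subset\Gamma$ be relatively open and meet every component of $\Gamma$. Let $p_j$ be entire functions and $n_j\to\infty$. Suppose that*
$$\limsup_{j\to\infty}\frac1{n_j}\log\sup_S|p_j|<\infty\quad\text{for every compact }S\subset\mathbb C^N,$$
*and that*
$$\frac1{n_j}\log\sup_{\Gamma_0}|p_j-\kappa|\to-\infty.$$
*Then $E$ has polynomial curvature.*

**Proof.** Dividing $P$ by factors that are positive on $\mathbb R^N$ preserves $E$ and the conditions of definition 1. So we may assume that every irreducible real factor $F$ has a real zero. Then $P$ is square-free, and $V=\{P=0,\ W\neq0\}\subset\mathbb C^N$ is the union of the connected manifolds $V_F$. Each of them meets $\Gamma_0$.

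*Step 1: propagation of smallness.* Put $H_j=p_j^2W^3-A^2$. Call a set $S$ *negligible* if $n_j^{-1}\log\sup_S|H_j|\to-\infty$. By (2.1), $\Gamma_0$ is negligible.

We use the two-constants theorem (cf [11]) in the following form. For a segment $I$ and a compact set $S$ in a disc, there is $\theta>0$ such that
$$\sup_S|H|\leqslant(\sup_I|H|)^\theta(\sup|H|)^{1-\theta}$$
for all bounded holomorphic $H$ on the disc. Apply this to one variable after another in a relatively compact coordinate polydisc of $V$, using the growth assumption. If the polydisc contains a negligible product of segments, it follows that all its compact subsets are negligible.

The points of $V$ with a negligible neighbourhood therefore form an open and closed set containing $\Gamma_0$. This set is all of $V$. Hence $H_j\to0$ locally uniformly on $V$, and $(p_j)$ is locally bounded on $V$.

*Step 2: an entire limit.* Write $z=(z',z_N)$. The coefficient of $z_N^m$ in $P$ is a nonzero constant. So $P(z',\cdot)$ has $m$ roots $\zeta_i(z')$, and $|\zeta_i|\leqslant C(1+|z'|)$. The resultant
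$$Z(z')=\prod_{i=1}^m(W\,\partial_NP)(z',\zeta_i)$$
is a polynomial. No factor $F$ divides $W$, since $W>0$ on $\Gamma$. No factor divides $\partial_NP$, since each is simple and has positive degree in $z_N$. Thus $Z\not\equiv0$.

Divide $p_j$ by $P$ with respect to $z_N$. The remainder is
$$Q_j(z)=\frac1{2\pi\mathrm i}\oint\frac{p_j(z',\zeta)}{P(z',\zeta)}\,\frac{P(z',\zeta)-P(z)}{\zeta-z_N}\,\mathrm d\zeta=\sum_{l<m}a_{j,l}(z')z_N^l,$$
where the contour encloses all the roots. The $a_{j,l}$ are entire, and $Q_j=p_j$ on $\{P=0\}$. Where $Z(z')\ne0$, the points $(z',\zeta_i)$ lie in $V$ and
$$Q_j(z)=\sum_{i=1}^m\frac{p_j(z',\zeta_i)}{\partial_NP(z',\zeta_i)}\,\frac{P(z)}{z_N-\zeta_i}.\tag{3.8}$$
By step 1, the $a_{j,l}$ are locally bounded on $\{Z\neq0\}$, uniformly in $j$.

The same holds near any zero of $Z$. Indeed, that point is the centre of a circle, in a complex line, which avoids $\{Z=0\}$. The maximum principle applies to this circle and its small translates. By Montel's theorem, a subsequence of $(Q_j)$ converges locally uniformly to an entire function $Q=\sum_{l<m}a_l(z')z_N^l$. We have $Q^2W^3=A^2$ on $V$. Moreover, $Q=\kappa$ on $\Gamma_0$, and hence on $\Gamma$ by analyticity.

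*Step 3: the limit is a polynomial.* All factors in the product defining $Z$ grow at most polynomially. Therefore
$$|W(z',\zeta_i)|,\ |\partial_NP(z',\zeta_i)|\geqslant c|Z(z')|(1+|z'|)^{-C}.$$
Passing to the limit in (3.8) and using $|Q|=|A||W|^{-3/2}$ on $V$, we find
$$|a_l(z')|\leqslant C(1+|z'|)^C|Z(z')|^{-5/2}.$$
By Liouville's theorem, $Z^3a_l$ is a polynomial. So $a_l$ is both rational and entire, hence a polynomial. Taking real parts of the coefficients of $Q$ finishes the proof. □

### 3.4. Proof of theorem 2

*Upper bounds.* The polynomial $W+P^2$ is positive on $\mathbb R^N$ and has leading form $P_m^2$. For some $y_0>0$, the function
$$b=A\,e^{-P^2}(W+P^2)^{-3/2}$$
is therefore holomorphic and rapidly decreasing in the tube $|\operatorname{Im}z|<2y_0$. It equals $\kappa$ on $\Gamma$. Shifting the contour gives $|\partial^\alpha\hat b(\xi)|\leqslant C_\alpha e^{-y_0|\xi|}$. The functions defined by $\hat b_\mu=\chi_{\mu-1}\hat b$ thus satisfy the assumptions of lemma 3, with
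$$\eta_\mu\leqslant Ce^{-y_0\mu/2}.\tag{3.9}$$
The upper bounds follow from (3.3) and (3.4) with $\theta=1/2$.

*Lower bounds.* We claim that
$$\omega(\delta)\geqslant e^{-C\Lambda(\delta)}\quad\text{for all small }\delta.\tag{3.10}$$
Otherwise there are $\delta_j\to0$ with $\log\omega(\delta_j)/\Lambda(\delta_j)\to-\infty$. By (3.6) and (3.7), the corresponding functions $p_j$ satisfy the assumptions of proposition 1 with $n_j=\Lambda(\delta_j)$. Then $E$ has polynomial curvature, a contradiction.

Together with (2.5), this gives the lower bounds for $e_J$ and $e_1$. The source condition would imply $\omega(\delta)\leqslant\|\tilde w\|_{\mathcal H}\delta$, so it fails.

*Exact data.* Comparing $u^\lambda$ with $\tilde u$ in (1.2) gives $J(u^\lambda)\leqslant J(\tilde u)$ and $r(u^\lambda)\leqslant C\lambda^{-1/2}$. Comparing it with $v_{1/\lambda}$, and using (2.4) and lemma 2, gives
$$\omega(1/\lambda)-\frac1{2\lambda}\leqslant J(\tilde u)-J(u^\lambda)\leqslant C\big(T(u^\lambda)^{1/2}+\lambda^{-1/2}\big).$$
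By (3.10), $\lambda^{-1/2}=o(\omega(1/\lambda))$. Hence $T(u^\lambda)\geqslant c\,\omega(1/\lambda)^2$ for large $\lambda$, which completes the proof. □

## 4. Application to balls and ellipsoids

### 4.1. Shapes with polynomial curvature

Balls and spherical shells have polynomial curvature. For most shapes, the leading form alone rules it out.

**Proposition 2.** *If $P_m$ and $|\nabla P_m|^2$ have no common factor, then $E$ does not have polynomial curvature. For every even $m$, this condition holds outside a proper algebraic subset of the forms of degree $m$. It holds for every ellipsoid other than a ball.*

**Proof.** Suppose the curvature is polynomial, and let $F$ be an irreducible real factor of $P$ with a real zero. Choose $Q$ of minimal degree with $Q=\kappa$ on $\Gamma_F$. Then $Q\ne0$, since a compact hypersurface cannot be minimal.

The polynomial $Q^2W^3-A^2$ is divisible by $F$, and $\deg A^2<\deg W^3$. Denoting leading forms by a star, we see that $F_*$ divides $Q_*^2|\nabla P_m|^6$. But $F_*$ divides $P_m$, so it is coprime to $|\nabla P_m|^2$. It is also square-free, since a repeated factor would divide $\nabla P_m$. Hence $Q_*=F_*G$ for some form $G$, and $Q-FG$ contradicts the minimality of the degree.

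For the remaining claims, restrict $P_m$ and $|\nabla P_m|^2$ to the $(x_1,x_2)$-plane. The resultant of these binary forms is a polynomial in the coefficients of $P_m$, and it vanishes if there is a common factor. For $P_m=-\sum a_ix_i^m$ with $a_i>0$, a nontrivial common complex zero would satisfy
$$a_1|z_1|^m=a_2|z_2|^m,\qquad a_1^2|z_1|^{2m-2}=a_2^2|z_2|^{2m-2}.$$
This forces $a_1=a_2$, so the resultant is nonzero when $a_1\ne a_2$. The case $m=2$, in principal axes, covers the ellipsoids. □

Now consider two balls with centres $0$ and $(L,0,\dots,0)$ and radii $R_1,R_2$, where $L>R_1+R_2$. Define $s_1,s_2>0$ by
$$\cosh s_1=\frac{L^2+R_1^2-R_2^2}{2LR_1},\qquad\cosh s_2=\frac{L^2+R_2^2-R_1^2}{2LR_2}.\tag{4.1}$$
Then $R_1\cosh s_1+R_2\cosh s_2=L$ and $R_1\sinh s_1=R_2\sinh s_2=:\ell$. Although the real spheres are disjoint, their complexifications meet at
$$z_0=(R_1\cosh s_1,\ \mathrm i\ell,\ 0,\dots,0).$$

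**Corollary 1.** *Assume (K), and let $E$ be a finite union of solid ellipsoids with disjoint closures. Then $1_E$ satisfies (1.1) if and only if all of them are balls of the same radius. In every other case theorem 2 applies.*

**Proof.** Equal balls have constant curvature. Conversely, let $\kappa=Q|_\Gamma$. By proposition 2, each ellipsoid is a ball. On the $i$th complexified sphere, $Q$ equals $(N-1)/R_i$. Evaluation at $z_0$ shows that any two radii agree. The assertion now follows from theorems 1 and 2. □

### 4.2. The exact rate for two discs

The position of the point $z_0$ also determines the constant in the exponent.

**Theorem 3** (two discs)**.** *Assume (K) and $N=2$. Let $E$ consist of two discs with radii $R_1<R_2$ and centres at distance $L>R_1+R_2$. With $s_1$ from (4.1), define $s_*>0$ and $\tau$ by*
$$s_*-\tanh s_*=s_1,\qquad\tau=R_1s_1\cosh s_*.$$
*Then, as $\delta\to0$,*
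$$e_1(\delta)=e^{-(\tau+o(1))\Lambda(\delta)},\qquad e_J(\delta)=e^{-(2\tau+o(1))\Lambda(\delta)}.$$

**Proof.** Parametrize the circles by
$$\gamma_1(t)=(R_1\cos t,R_1\sin t),\qquad\gamma_2(t)=(L-R_2\cos t,R_2\sin t).$$
Then $\gamma_i(\mathrm is_i)=z_0$, and $|\operatorname{Im}\gamma_i(t+\mathrm is)|=R_i\sinh s$ for real $t$ and $s\geqslant0$.

*Lower bound for $e_J$.* Let $p$ be as in lemma 4, and put $g_i=p\circ\gamma_i-1/R_i$. These are entire periodic functions, and
$$g_2(\mathrm is_2)-g_1(\mathrm is_1)=1/R_1-1/R_2.$$
So $|g_i(\mathrm is_i)|\geqslant c$ for at least one $i$. Let $h=\tanh s_*=s_*-s_1$. The three-lines theorem on $0\leqslant\operatorname{Im}t\leqslant s_i+h$, together with (3.6), gives
$$\log\sup_{\mathbb R}|g_i|\geqslant-\frac{s_i}hR_i\sinh(s_i+h)\,\Lambda-\mathcal O(\log\Lambda).$$
The coefficient of $-\Lambda$ equals
$$\frac\ell h\,(s_i\cosh h+s_i\coth s_i\sinh h).$$
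This is increasing in $s_i$ and equals $\tau$ for $i=1$. Since $s_2<s_1$, in both cases $\|p-\kappa\|_\Gamma\geqslant\Lambda^{-C}e^{-\tau\Lambda}$. As $\theta<1$ in (3.7) is arbitrary,
$$e_J(\delta)\geqslant\omega(\delta)\geqslant e^{-(2\tau+o(1))\Lambda(\delta)}.\tag{4.2}$$

*Upper bounds.* Let $F(x)=|x-(L,0)|^2-R_2^2$. Then $F(\gamma_1(t))=2LR_1(\cosh s_1-\cos t)$, so the expansion of the Poisson kernel gives
$$\frac{1/R_1-1/R_2}{F(\gamma_1(t))}=\sum_{j\geqslant0}a_j\cos jt,\qquad|a_j|\leqslant Ce^{-js_1}.$$
Fix $0<s<s_*$ and put $\beta=R_1\cosh s$. With the Bessel functions $\mathsf J_j$, define $\Phi_0=1$ and
$$\Phi_j(x)=\frac{\mathsf J_j(j|x|/\beta)\cos(j\arg x)}{\mathsf J_j(j/\cosh s)},\qquad j\geqslant1.$$
Then $\Phi_j(\gamma_1(t))=\cos jt$. The numerator is an average of plane waves of frequency $|\xi|=j/\beta$, with weights of modulus at most $1$. The denominator is positive, and Debye's formula (cf [14, section 8.4]) states that
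$$\mathsf J_j(j/\cosh s)\sim(2\pi j\tanh s)^{-1/2}e^{-j(s-\tanh s)}\qquad(j\to\infty).$$
Hence $|\partial^\alpha\Phi_j|\leqslant C_\alpha(1+j)^{|\alpha|+1/2}e^{j(s-\tanh s)}$. Since $s-\tanh s<s_1$, the series
$$b=\Xi\cdot\Big(\frac1{R_2}+F\sum_{j\geqslant0}a_j\Phi_j\Big)$$
converges in $\mathcal S$. It equals $\kappa$ on both circles.

Let $\Xi\in\mathcal B_{\mu_0}$, and obtain $b_\mu$ by keeping only the terms with $j\leqslant\beta(\mu-\mu_0)$. Then $b_\mu\in\mathcal B_\mu$ and $\eta_\mu\leqslant Ce^{-\beta s_1\mu}$. By (3.3) and (3.4),
$$e_J(\delta)+e_1(\delta)^2\leqslant Ce^{-2\tau'\Lambda(\delta)},\qquad\tau'=\theta\beta s_1.$$
Letting $s\to s_*$ and $\theta\to1$ makes $\tau'$ arbitrarily close to $\tau$.

*Lower bound for $e_1$.* Take $g=Kv_\delta$ and any $u\in\mathcal M(g)$. Put $\varepsilon=\max\{\delta,\frac12\|Ku-g\|_{\mathcal H}\}$. Then $r(u)\leqslant3\varepsilon$. Moreover, $\|Kv_\varepsilon-g\|_{\mathcal H}\leqslant\|Ku-g\|_{\mathcal H}$, because the left side is zero if $\varepsilon=\delta$ and at most $2\varepsilon$ otherwise. So (2.2) gives $J(\tilde u)-J(u)\geqslant\omega(\varepsilon)$. For small $\varepsilon$, estimate (3.1) with $\mu=\theta\Lambda(\varepsilon)$ yields
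$$\omega(\varepsilon)\leqslant Ce^{-\tau'\Lambda(\varepsilon)}\|u-\tilde u\|_1+C\varepsilon^{1-\theta}.$$
Given $\tau''>\tau$, choose $\tau'$ with $2\tau-\tau'<\tau''$. By (4.2) and (3.4), there is $\varepsilon_0>0$ such that
$$\|u-\tilde u\|_1\geqslant e^{-\tau''\Lambda(\varepsilon)}\geqslant e^{-\tau''\Lambda(\delta)}\qquad\text{if }\varepsilon\leqslant\varepsilon_0.$$
If $\varepsilon>\varepsilon_0$, then (2.4) gives $\|u-\tilde u\|_1\geqslant c\,\omega(\varepsilon_0)>0$. Thus $e_1(\delta)\geqslant e^{-\tau''\Lambda(\delta)}$ for all small $\delta$. □

The theorem is asymptotic. For a narrow blur or widely separated discs, the slow rate may become visible only at very small noise levels.

## 5. Application to entire kernels on bounded domains

The loss of Hölder rates does not depend on convolution structure, and a small piece of the edge is enough to cause it. Let $\Omega$ be a bounded connected Lipschitz domain, $\mathcal U=L^{N'}(\Omega)$, $J(u)=|Du|(\Omega)$, and let $\mathcal H$ be any real Hilbert space. Consider
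$$Ku=\int_\Omega u(x)\,\mathbf k(x)\,\mathrm dx,$$
where $\mathbf k:\mathbb R^N\to\mathcal H$ extends to an entire function with values in the complexification of $\mathcal H$. Gaussian and band-limited blur, observed on any measurable set, are examples. Define $\omega$, $e_J$ and $e_1$ as before, with $\Omega$ in place of $B$.

**Theorem 4** (entire kernels)**.** *Let $E$ be an algebraic shape without polynomial curvature. Suppose that $\tilde u\in BV(\Omega)$ equals $a+b1_E$, with constants $a$ and $b\ne0$, on an open set $O\subset\Omega$ that meets every component of $\Gamma$. Then (1.1) fails, and for every $\gamma>0$,*
$$e_J(\delta)\geqslant\delta^\gamma\quad\text{for all sufficiently small }\delta.$$
*The same bound holds for $e_1$ if $\partial J(\tilde u)$ contains a bounded function, for instance if $\tilde u=1_E$ and $\overline E\subset\Omega$.*

**Proof.** We may assume $b>0$. The proof of (2.5) is unchanged, with a bounded subgradient supplying (2.4). As before, (1.1) implies $\omega=\mathcal O(\delta)$. So it suffices to exclude $\omega(\delta_j)\leqslant\delta_j^\gamma$ for some $\gamma>0$ and a sequence $\delta_j\to0$.

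The multiplier argument in lemma 4 gives entire functions $p_j=\langle w_j,\mathbf k(\cdot)\rangle_{\mathcal H}$ satisfying (3.5). Put $L_j=\log(1/\delta_j)$. On a fixed complex ball, the Taylor series of $\mathbf k$ converges faster than any geometric series. Thus, for fixed $Y$ and large $j$, the Taylor polynomial of degree $\lceil L_j/Y\rceil$ has error at most $\delta_j$ on $\{|z|\leqslant Y\}$. Let $Y=Y_j$ tend to infinity sufficiently slowly, and recall that $\|w_j\|_{\mathcal H}\leqslant C/\delta_j$. We obtain real polynomials $q_j$ with
$$\deg q_j\leqslant n_j,\qquad n_j\to\infty,\qquad n_j=o(L_j),\qquad|p_j-q_j|\leqslant C\ \text{ on }\{|z|\leqslant Y_j\}.$$

Fix $0\leqslant\chi\in C_0^\infty(\Omega)$, equal to $1$ on a cube $I$. Testing (3.5) with $v=\chi q_j$ gives
$$\|q_j\|_{L^2(I)}^2\leqslant C\|q_j\|_{C^1(\Omega)}.$$
For every compact $S\subset\mathbb C^N$, expansion in Legendre polynomials shows that
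$$\sup_S(|q|+|\nabla q|)\leqslant C_S^{n+1}\|q\|_{L^2(I)}\qquad\text{if }\deg q\leqslant n.$$
Combining these estimates, $\sup_S|p_j|\leqslant e^{C_S'n_j}$ for large $j$.

Choose $\zeta\in C_0^\infty(O)$ equal to $1$ on a relatively open set $\Gamma_0\subset\Gamma$ that meets every component. In the proof of lemma 5, replace $\psi$ by $\zeta\psi$ and $1_{E_t}$ by $\tilde u+b(1_{E_t}-1_E)$, with $|t|$ so small that the deformation stays in $O$. The same argument then estimates $\zeta(p_j-\kappa)$. With $\theta=1/2$ and Cauchy's estimates, it gives
$$\sup_{\Gamma_0}|p_j-\kappa|\leqslant e^{Cn_j}\omega(\delta_j)^{1/4}\leqslant e^{Cn_j-\gamma L_j/4}.$$
Since $n_j=o(L_j)$, proposition 1 shows that $E$ has polynomial curvature, a contradiction. □

In particular, the bound on $e_J$ holds for every image in which an arc of a non-circular ellipse separates two constant grey values, such as the Shepp–Logan phantom.

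We close with two observations on the scope of the lower bounds, in the setting of section 3. First, superlinear growth in (K) cannot be dropped. Estimates (3.3) and (3.9) do not use it. For the Poisson kernel, $\phi(t)=\sigma t$, they give a Hölder rate for every algebraic shape when $\mu$ is a small multiple of $\log(1/\delta)$.

Second, the lower bounds concern the models without constraints on grey values. Suppose $0\leqslant u\leqslant1$, and take $0\leqslant h\in\mathcal B$ positive on $\overline B$. The classical argument for the Markov moment problem (cf [10]) gives
$$c\int_B\rho|u-\tilde u|\,\mathrm dx\leqslant\langle Ph,\tilde u-u\rangle\leqslant Cr(u).$$
Splitting $B$ at $\rho=\sqrt{r(u)}$ yields $\|u-\tilde u\|_1\leqslant C\sqrt{r(u)}$ for every algebraic shape. Knowledge of the two grey values therefore restores a Hölder rate that the total variation alone cannot provide.
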